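# Restart Frequency and the Convergence Rate of Three-term Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ iterations of the general three-term conjugate gradient method on a convex function with an $L$-Lipschitz gradient, started within distance $R$ of a minimizer. We assume that there are at most $P$ restarts, that $\beta_k$ is negative at most $P$ times, and that each step either satisfies the Armijo condition or does not pass the minimum along its line. We construct one function, depending on $N$, $P$ and the Armijo constant, on which every such run has an error of order at least $LR^2/(N^{3/2}P^{1/2}\log^2(2N/P))$. This holds however the coefficients, steplengths and restart times are chosen. We also give a method in this class with error $O(LR^2/(NP))$. Within this class, the optimal order $LR^2/N^2$ is therefore attainable if and only if $P$ is at least a fixed fraction of $N$.

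**Key words:** unconstrained optimization, conjugate gradient, restart, line search, worst-case complexity.

**AMS classification:** 65K05, 90C25, 90C60.

## 1. Introduction

A line search method for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

generates points

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

Write $g_k=\nabla f(x_k)$. The general three-term conjugate gradient method takes $d_1=-g_1$ and

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_{t(p)},\qquad t(p)<k\le t(p+1), \tag{1.3}$$

where $1=t(1)<t(2)<\cdots$ are the restart iterations. The third term is due to Beale [1], and Powell [15] supplied tests that decide when to renew it. Global convergence was studied in [5, 2]. Dai and Yuan [3] proved it for general coefficients, and most of their theorems put no restriction on the restarts.

Convergence alone thus says little about when to restart. The traditional guide is quadratic termination, which favours cycles of $n$ iterations. Here we ask how often one must restart to obtain a good rate on smooth convex functions. In large dimension, the best error that a gradient-based method can guarantee after $N$ iterations has order $LR^2/N^2$ [12, 13].

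This order is attained by line search methods with an auxiliary sequence [14], and by a hybrid of conjugate gradient and accelerated steps [9]. Negative results are known for particular formulae for $\beta_k$ [12, 4], for exact minimization over subspaces whose memory is fixed in advance [10], and for heavy-ball methods with constant or predetermined parameters [7, 11]. These results do not cover freely chosen coefficients in (1.3), and they do not involve the number of restarts.

We consider runs with at most $P$ restarts and at most $P$ negative values of $\beta_k$. Our line search condition admits the Armijo, Wolfe, strong Wolfe and exact searches. Let $E(N,P)$ be the worst case, over functions of any dimension, of the smallest error that such a run can reach in $N$ iterations. We prove

$$\frac{c\,LR^2}{N^{3/2}P^{1/2}\log^2(2N/P)}\ \le\ E(N,P)\ \le\ \frac{C\,LR^2}{NP}. \tag{1.4}$$

An average cycle length $m=N/P$ therefore costs a factor between $\sqrt m/\log^2(2m)$ and $m$, up to constants. In the lower bound, $\gamma_k$ is arbitrary, and all choices may be random or use complete knowledge of $f$.

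The condition on the sign of $\beta_k$ holds for the Fletcher–Reeves formula and for the truncated formulae of [6]. It also holds for the Beale–Powell algorithm with a Wolfe line search. There $\beta_k<0$ implies $g_k^Tg_{k-1}>\|g_k\|^2$, so Powell's test calls for a restart.

## 2. Preliminaries

Throughout, $1\le P\le N$ are integers and $\delta\in(0,1)$ is fixed.

**Assumption 2.1** *The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_1-x^*\|\le R$. We write $f^*=f(x^*)$.*

**Assumption 2.2** *Among $k=1,\dots,N$ there are at most $P$ restart iterations, and at most $P$ iterations with $\beta_k<0$. Each $\alpha_k$ is positive and satisfies at least one of*

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{2.1}$$

$$g_{k+1}^Td_k\le0. \tag{2.2}$$

The line search enters the lower bound only through the following lemma.

**Lemma 2.3** *Under Assumptions 2.1 and 2.2,*

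$$\sum_{k=1}^N\|g_{k+1}-g_k\|^2\le\frac{2L}{\delta}\,(f(x_1)-f^*). \tag{2.3}$$

**Proof** By [13, Theorem 2.1.5],
$$\|\nabla f(y)-\nabla f(x)\|^2\le2L\,[f(y)-f(x)-\nabla f(x)^T(y-x)].$$
Put $D=f(x_k)-f(x_{k+1})$. Under (2.1), take $(x,y)=(x_k,x_{k+1})$, and the bracket is at most $(1/\delta-1)D$. Under (2.2), exchange the two points, and the bracket is at most $D$. In both cases $D\ge0$ and the bracket is at most $D/\delta$. Summing over $k$ gives (2.3). □

Next we introduce notation for two-term recurrences. Let $\alpha_k,b_k\ge0$ be given for $k\ge0$, and write $\Delta u_k=u_{k+1}-u_k$. The *response* $u=\mathcal R[\varphi]$ to a sequence $\varphi$ is defined by

$$u_{-1}=u_0=0,\qquad \Delta u_k=b_k\Delta u_{k-1}+\alpha_k\varphi_k. \tag{2.4}$$

The operator $\mathcal R$ is linear, and $\mathcal R[\varphi]_k$ depends only on the $\varphi_j$ with $j<k$. If $\varphi\ge0$, then $\mathcal R[\varphi]$ is nondecreasing.

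Let $1_{\ge j}$ be the indicator of the indices from $j$ on, and put $T(j,k)=\mathcal R[1_{\ge j}]_k$. For $\varphi\ge0$ and $j<k$ we have

$$\mathcal R[\varphi]_k-\mathcal R[\varphi]_j\ \ge\ \mathcal R[\varphi1_{\ge j}]_k\ \ge\ T(j,k)\min_{j\le i<k}\varphi_i. \tag{2.5}$$

In particular, $T(i,k)\ge T(i,j)+T(j,k)$ for $i\le j\le k$.

**Lemma 2.4** *Let $F$ be a polynomial of degree at most $m$ with $|F(i/(4m^2))|\le B$ for $i=1,\dots,4m^2$. Then $|F(-\lambda)|\le2B\exp(2m\sqrt\lambda)$ for all $\lambda>0$.*

**Proof** Let $M=\max_{[0,1]}|F|$. Markov's inequality $\max_{[0,1]}|F'|\le2m^2M$ gives $M\le B+M/2$. Chebyshev's extremal property gives $|F(-\lambda)|\le M\cosh(m\operatorname{arccosh}(1+2\lambda))$. See [16] for both facts. Finally, $\operatorname{arccosh}(1+2\lambda)\le2\sqrt\lambda$. □

## 3. A lower bound for the method (1.3)

In coordinates discovered since the last restart, (1.3) is a two-term recurrence. To move quickly there, it must retain its momentum for many steps. It then also retains the angular momentum, or discrete Wronskian, of every planar oscillator contained in $f$. We build a function in which progress sets many such oscillators rotating, so that the gradient varies more than (2.3) permits.

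In this section $c$ and $C$ denote positive absolute constants that may change from line to line.

We begin with a single oscillator. Let $h(0)=0$ and $h'(v)=\min\{1,\max\{v,0\}\}$. Let $\sigma$ be the odd function with $\sigma'(y)=\frac1{10}h'(\frac32-\frac{|y|}{10})$. Then $|\sigma|\le1$, $\sigma(y)=y/10$ for $|y|\le5$, and $\sigma'$ is $\frac1{100}$-Lipschitz. Define

$$\psi(e,y)=e+\tfrac{79}2-h(40-e-\sigma(y)),\qquad G(u,e,y)=h(u-\psi(e,y))+\frac{y^2}{200}.$$

We have $\psi\le2e+\sigma(y)$, with equality when $e\le38$.

The function $G$ is convex. Indeed, its first term is a convex function of $(u,e,\sigma)$ whose derivative in $\sigma$ lies in $[-1,0]$. So $G$ is a supremum of functions of the form
$$(\text{affine in }u,e)-\varphi\,\sigma(y)+y^2/200,\qquad 0\le\varphi\le1,$$
and each of these is convex.

With $\kappa=1/2560$, define $U$ on $\mathbb R^6$ by

$$U(u,q,e,y,\kappa\bar e,\kappa\bar y)=G(u-q,e,y)+\kappa^2G\big((q-18)/\kappa,\bar e,\bar y\big). \tag{3.1}$$

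It is convex and nonnegative, has a Lipschitz gradient, and vanishes at $(u,0,\dots,0)$ for $u\le0$.

Let $\xi$ be a nondecreasing sequence with $\xi_0\le0$. Consider the trajectory in $\mathbb R^6$ that equals $(\xi,0,\dots,0)+\mathcal R[-\nabla U]$, with $\nabla U$ evaluated along the trajectory itself. Put
$$\theta=h'(u-q-\psi(e,y)),\qquad \varphi=\theta\,h'(40-e-\sigma(y)),$$
$$s=\mathcal R[\theta],\qquad S=\mathcal R[\varphi],\qquad Y=10y.$$
Bars denote the corresponding quantities for the second term of (3.1). Differentiating (3.1) gives

$$e=s+S,\qquad Y=\mathcal R[10\sigma'(y)\varphi-Y/100], \tag{3.2}$$

the same equations with bars, $q=s-\kappa\bar s$, and

$$\theta=h'(\xi-s-q-\psi(e,y)),\qquad \bar\theta=h'(\bar\xi-\bar s-\psi(\bar e,\bar y)),\qquad \bar\xi=(s-18)/\kappa. \tag{3.3}$$

Note that $0\le\varphi\le\theta\le1$, that $\varphi=\theta$ when $e\le38$, and that $\varphi=0$ when $e\ge41$. The sequence $e$ is nondecreasing, so once it reaches $41$ the forcing of $Y$ has stopped for good. As long as $s\le18$, all barred quantities other than $\bar\xi$ vanish.

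The next two lemmas assume that

$$T(j,k)\le\tfrac1{16}\quad\text{whenever } j\le k,\ \xi_j>0,\ \xi_k<160. \tag{3.4}$$

**Lemma 3.1** *Suppose that (3.4) holds and $e_k<41$. Then*

$$s_k\le22\theta_k,\qquad 0\le Y_k\le S_k,\qquad \tfrac12h'(\xi_k)\le\theta_k\le h'(\xi_k), \tag{3.5}$$

*and $\theta_k=1$ if $\xi_k\ge160$ or $s_k>\frac1{16}$. The same holds with bars when $\bar e_k<41$.*

**Proof** Let $k^\circ\le\infty$ be the first index with $e>38$. Then $s=S$ up to and including $k^\circ$, and $S>19$ from $k^\circ$ on. If $k\ge k^\circ$ and $e_k<41$, then (2.5) gives $s_k-S_k\le e_k-e_{k^\circ}<3$. Hence $e_k<41$ always implies $s_k\le22$ and $s_k\le2S_k$.

We proceed by induction on $k$. For $j<k$ we have $0\le Y_j\le22\theta_j\le22$, so $10\sigma'(y_j)=1$. Therefore
$$Y_k=S_k-\mathcal R[Y]_k/100,\qquad 0\le\mathcal R[Y]_k\le22s_k\le44S_k.$$
This proves $0\le Y_k\le S_k$. It follows that $r_k=s_k+q_k+\psi(e_k,y_k)$ satisfies $r_k\le7s_k\le154$.

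If $\xi_k\ge160$, then $\theta_k=1$ by (3.3), and (3.5) holds. If $\xi_k<160$, then (3.4) and the bounds $\theta_j\le h'(\xi_j)$ give $s_k\le h'(\xi_k)/16$. In this case $q_k=s_k$ and $\psi=2e_k+Y_k/100$, so $0\le r_k\le\frac7{16}h'(\xi_k)$. Again (3.5) follows from (3.3).

Now let $j\le k$, $\bar\xi_j>0$ and $\bar\xi_k<160$. Then $18<s_j\le s_k<18+\frac1{16}$, so $e_k<41$ and $\theta=1$ on $[j,k]$. By (2.5), $T(j,k)\le\frac1{16}$. Thus $\bar\xi$ also satisfies (3.4), and the same induction applies with $q$ replaced by $0$. □

**Lemma 3.2** *Suppose that (3.4) holds, and put $Z=(Y,\bar Y)$.*

*(i) We have $Z=\mathcal R[(\varphi,\bar\varphi)-Z/100]$. Along the trajectory, $(\theta,Z)$ is a fixed linear function of $\nabla U$.*

*(ii) For all $k$, $\|Z_k\|\,\|\Delta Z_k\|\ge\Delta\bar S_k$.*

*(iii) If $\xi_j\ge160$, then $\|(\theta_k,Z_k)\|\ge1$ for some $k\le j$. If also $T(j,j')\ge41$ and $T(j',j'')\ge41$, then $\varphi_k=\bar\varphi_k=0$ and $\bar S_k\ge1$ for all $k\ge j''$.*

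**Proof** (i) By Lemma 3.1, $10\sigma'(y)=1$ whenever $\varphi\ne0$, and likewise with bars. This gives the recurrence, and also
$$\nabla U=\Big(\theta,\ \kappa\bar\theta-\theta,\ -\theta-\varphi,\ \tfrac{Y}{1000}-\tfrac{\varphi}{10},\ -\kappa(\bar\theta+\bar\varphi),\ \kappa\big(\tfrac{\bar Y}{1000}-\tfrac{\bar\varphi}{10}\big)\Big).$$
These equations can be solved linearly for $\theta$, $Y$ and $\bar Y$.

(ii) We first show by induction that $S_k/2\le Y_k\le S_k$ as long as $\bar e_k<41$. Let $j<k$. If $j<k^\circ$, then $Y_j\le22\theta_j=22\varphi_j$. If $j\ge k^\circ$, then $s_j>19$, so $\bar\theta_j=1$ and $Y_j\le S_k\bar\theta_j$. Thus
$$0\le\mathcal R[Y]_k\le22S_k+S_k\bar s_k\le44S_k,$$
which proves the claim. Since $\bar\varphi_k>0$ implies $\bar e_k<41$ and $S_k>18$, we obtain

$$\bar\varphi_kY_k\ge9\bar\varphi_k\quad\text{for all }k. \tag{3.6}$$

Next we show that

$$\varphi_k\bar Y_k\le8\bar\varphi_k\quad\text{for all }k. \tag{3.7}$$

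We may assume $\varphi_k>0$ and $s_k>18$, since otherwise the left side is zero. Then $e_k<41$ and $s_k\le22$. Let $j$ be the first index with $s_j>18$. We have $\theta=1$ on $[j,k]$, so $T(j,k)\le4$. Hence $\bar e_k\le8$ and $\bar\varphi_k=\bar\theta_k$. Lemma 3.1 now gives $\bar Y_k\le\bar s_k\le4h'(\bar\xi_k)\le8\bar\theta_k$, which proves (3.7).

By (i), the quantity $W_k=Y_k\Delta\bar Y_k-\bar Y_k\Delta Y_k$ satisfies
$$W_k=b_kW_{k-1}+\alpha_k(\bar\varphi_kY_k-\varphi_k\bar Y_k)\ge b_kW_{k-1}+\alpha_k\bar\varphi_k.$$
Comparison with (2.4) gives $W_k\ge\Delta\bar S_k$, and (ii) follows.

(iii) If $e_j<41$, then $\theta_j=1$. Otherwise $k^\circ\le j$, and $Y_{k^\circ}\ge(1-\frac{22}{100})s_{k^\circ}\ge1$.

If $e_{j'}<41$, then $\theta=1$ on $[j,j']$, so $s_{j'}\ge41$, a contradiction. Hence $e_{j'}\ge41$, and so $\bar\xi_{j'}\ge160$. The same argument gives $\bar e_{j''}\ge41$, and therefore $\bar S_{j''}>19$. □

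We now place copies of $U$ at all scales and positions. Fix an integer $m\ge1$. Let $\Lambda=14+\lfloor\log_2m\rfloor$, which is the number of powers of two in $[2^{-13},m]$. We define a function $V(X)$ and a vector $a$ using three kinds of coordinates.

1. There is one *free* coordinate. The function $V$ does not depend on it, and its entry in $a$ is $1$.

2. There is a *cell* $X^{\ell,o}\in\mathbb R^6$ for each power of two $\ell\in[2^{-13},m]$ and each $o\in\{0,\ell,2\ell,\dots\}$ with $o<m$. Put $w=\ell/(4m\Lambda)$. The cell contributes
$$w\ell^2\,U\Big(\frac{X^{\ell,o}}{\sqrt w\,\ell}-\Big(\frac o\ell,0,\dots,0\Big)\Big)$$
to $V$, and its part of $a$ is $(\sqrt w,0,\dots,0)$.

3. There is a coordinate $X^\lambda$ for each $\lambda=i/(4m^2)$, $i=1,\dots,4m^2$. It contributes $\lambda(X^\lambda)^2/2$ to $V$, and its entry in $a$ is $\eta=1/(32m^5)$.

The weights $w$ sum to at most $\frac12$, so $\|a\|^2\le2$. The function $V$ is convex, $V\ge V(0)=0$, and $\nabla V$ is Lipschitz with an absolute constant.

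**Proposition 3.3** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\alpha_k,b_k\ge0$, $\varepsilon\ge\Lambda/m$ and $0\le\varepsilon_k\le\varepsilon$, and let $X=\mathcal R[\varepsilon_ka-\nabla V(X_k)]$. If $a^TX_K\ge2m$ for some $K\le m$, then*

$$D:=\sum_{k<K}\|\nabla V(X_{k+1})-\nabla V(X_k)\|^2\ge\frac{c_0}{\varepsilon\Lambda^4}. \tag{3.8}$$

**Proof** We may assume $D\le m$. Then $\lambda|X_k^\lambda|\le\sqrt{KD}\le m$, so $|X_k^\lambda|\le4m^3$ for $k\le K$.

The free coordinate is the nondecreasing sequence $\zeta=\mathcal R[\varepsilon_k]$. In the cell $(\ell,o)$, the argument of $U$ follows the trajectory studied above with $\xi=(\zeta-o)/\ell$. In particular, the first coordinate of the cell is at most $\sqrt w\,\zeta$. Hence $a^TX_K\le\frac32\zeta_K+\frac12$, and $\zeta_K\ge m$.

Replace $K$ by the first index with $\zeta_K\ge m$. Step $k$ leads from index $k$ to index $k+1$. Define the *length* of the steps $j,\dots,k-1$ as $\min\{\zeta_k,m\}-\zeta_j$. The total length is $m$.

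*Step 1: momentum is retained over long stretches.* Put $v_k=\Delta\zeta_k$ and $B(j,k)=b_{j+1}\cdots b_k$, with $B(j,j)=1$. Then

$$v_k=B(j,k)v_j+\sum_{i=j+1}^kB(i,k)\alpha_i\varepsilon_i. \tag{3.9}$$

Divide the steps into *epochs*. An epoch that begins with step $j$ continues through the steps $k>j$ as long as $0<v_k\le2B(j,k)v_j$. The first step $j'$ that fails this test begins the next epoch.

We have $v_{j'}\ge2B(j,j')v_j$, and hence $v_k\ge2B(j,k)v_j$ for all $k\ge j'$. For these $k$, the sum in (3.9) is at least $v_k/2$. So if the next epoch has length at least $H$ and ends at index $j''$, then

$$T(j,j'')\ge H/(2\varepsilon). \tag{3.10}$$

Let $F(\lambda)$ be the $K$-th term of the solution of $z=\mathcal R[\varepsilon_k-\lambda z_k]$. It is a polynomial of degree less than $m$. At the grid points, $\eta F(\lambda)=X_K^\lambda$, so $|F(\lambda)|\le128m^8$ there.

For $\lambda>0$, the solution $z$ with parameter $-\lambda$ is nondecreasing and at least $\zeta$. By (2.5), it satisfies $z_k\ge(1+\lambda T(j,k))z_j$.

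Suppose that $n_H\ge1$ epochs have length at least $H\ge\frac14$, and take $\lambda=2\varepsilon/H$. After the first of them, $z\ge H$. Apply (3.10) to the third, the fifth, and so on. The intervals involved do not overlap, and $z$ at least doubles on each. Lemma 2.4 yields
$$H\,2^{\lfloor(n_H-1)/2\rfloor}\le256m^8\exp\big(2m\sqrt{2\varepsilon/H}\big).$$
Thus $n_H\le C(\Lambda+m\sqrt{\varepsilon/H})$.

Summing over dyadic $H$, we see that the epochs with length in $[\frac14,H_*)$ have total length at most $C(\Lambda H_*+m\sqrt{\varepsilon H_*})$. This is at most $m/4$ for $H_*=c_1/\varepsilon$, where $c_1$ is a small absolute constant.

Call an epoch with length $H$ and $M$ steps *good* if $H\ge\max\{H_*,M/4\}$. The epochs with $H<M/4$ have total length at most $m/4$. So the good epochs have total length at least $m/2$.

*Step 2: choice of a scale.* Fix a good epoch, beginning with step $j$, and put $\tau_k=B(j,k)v_j$. Within the epoch,

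$$\tau_k>0,\qquad v_k/2\le\tau_k\le v_k,\qquad \tau_k=b_k\tau_{k-1}\ \ (k>j). \tag{3.11}$$

Cut the epoch into *laps* at indices $j=k_0<k_1<\cdots$. Here $k_{i+1}$ is the first $k$ with $T(k_i,k)\ge\frac1{16}$, or the end of the epoch if that comes first. Let $H_i$ be the length of lap $i$.

Call lap $i$ *dominant* if $H_{i'}\le2^{i'-i}H_i$ for all $i'>i$. For any $i$, an index $i'\ge i$ that maximizes $2^{-i'}H_{i'}$ is dominant and satisfies $H_i\le2^{i-i'}H_{i'}$. Hence the dominant laps have total length at least $H/2$.

The laps shorter than $\frac1{16}$ have total length at most $M/16\le H/4$. Consequently, for one of the $\Lambda$ scales $\ell$, the number $J$ of dominant laps with $200\ell\le H_i<400\ell$ satisfies

$$J\ell\ge cH/\Lambda. \tag{3.12}$$

Call these laps *selected*. To a selected lap $i$ attach the cell $(\ell,o)$ with $\zeta_{k_i}\le o<\zeta_{k_i}+\ell$. These cells are distinct. Each has $\xi_{k_i}\le0$ and $\xi_{k_{i+1}}\ge160$, so it satisfies (3.4).

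*Step 3: the cells keep moving.* We claim that at least $cJ$ of these cells satisfy

$$\sum_{k\text{ in the epoch}}\|\Delta(\theta,Z)_k\|\ge cJ. \tag{3.13}$$

If $J<4000$, this follows from the first part of Lemma 3.2(iii), because $(\theta,Z)=0$ at index $k_i$.

Suppose that $J\ge4000$. Split the selected laps into three consecutive groups, each with at least $\lfloor J/3\rfloor$ members. Take the cell attached to a lap $i$ of the first group. The next $1312=2\cdot41\cdot16$ laps precede the third group, and each has $T\ge\frac1{16}$. By Lemma 3.2(iii), after these laps we have $\varphi=\bar\varphi=0$ and $\bar S\ge1$.

By dominance, the $\tau_k$ in laps $i,\dots,i+1312$ sum to at most $C\ell$. Also $\bar S_{k_i}=0$, and $\Delta\bar S_k/\tau_k$ is nondecreasing by (3.11). Lemma 3.2(ii) therefore gives

$$\|Z_k\|\,\|\Delta Z_k\|\ge c\,\tau_k/\ell \tag{3.14}$$

for the rest of the epoch.

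Take three successive laps $I_1,I_2,I_3$ of the third group, none of them the last lap of the epoch. On each, the sum of the $\tau_k$ lies in $[100\ell,400\ell]$. From the start of $I_1$ to the end of $I_3$, let $A=\max\|Z_k\|$ and $\rho=\sum\|\Delta Z_k\|$. By (3.14), $A\rho\ge c$.

We show that also $\rho\ge cA$. We may assume $\rho\le A/2$. Then some unit vector $\nu$ satisfies $\nu^TZ_k\ge A/2$ on the whole range. By Lemma 3.2(i), the slopes $\chi_k=\nu^T\Delta Z_k/\tau_k$ satisfy
$$\chi_{k-1}-\chi_k=\frac{\alpha_k\,\nu^TZ_k}{100\,\tau_k}\ge\frac{A}{200}\,\frac{\alpha_k}{\tau_k}.$$
The value of $T$ across $I_2$ is at least $\frac1{16}$ and at most $400\ell\sum_{I_2}\alpha_k/\tau_k$. Hence the slope falls by at least $cA/\ell$ across $I_2$.

The slopes are nonincreasing. Averaging over $I_1$ shows that the slope just before $I_2$ is at most $\rho/(100\ell)$. Averaging over $I_3$ shows that the last slope of $I_2$ is at least $-\rho/(100\ell)$. So $\rho\ge cA$.

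The two estimates give $\rho\ge c$. The third group contains at least $J/10$ such triples with disjoint ranges of steps. This proves (3.13).

*Step 4: summation.* A cell's part of $\nabla V$ is $\sqrt w\,\ell\,\nabla U$. By Lemma 3.2(i), (3.13), the Cauchy–Schwarz inequality and (3.12), a good epoch contributes to $D$ at least
$$cJ\cdot w\ell^2\cdot\frac{J^2}{M}\ \ge\ \frac{cH^3}{m\Lambda^4M}\ \ge\ \frac{cH_*}{m\Lambda^4}\cdot\frac{H^2}{M}.$$
Over the good epochs, $\sum H^2/M\ge(\sum H)^2/\sum M\ge m/4$. Hence $D\ge cH_*/\Lambda^4$, which is (3.8). □

To handle the third term, we link many copies of $V$ so that each must be crossed before the next is discovered. The link is a smoothed form of the maximum function of Nemirovsky and Yudin [12]; see also [8].

**Theorem 3.4** *There is a constant $c_\delta>0$, depending only on $\delta$, with the following property. For all $L,R>0$ and $1\le P\le N$, there are a dimension $n$, a function $f$ and a point $x_1$ satisfying Assumption 2.1, such that every run of (1.2)–(1.3) from $x_1$ that satisfies Assumption 2.2 has*

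$$f(x_{N+1})-f^*\ge\frac{c_\delta\,LR^2}{N^{3/2}P^{1/2}\log^2(2N/P)}. \tag{3.15}$$

**Proof** By scaling, it is enough to treat one pair $L,R$. Let $Q$ and $m$ be positive integers and let $0<\mu\le m$. For $\omega\in\mathbb R^Q$, put $W_0=-4Q$ and $W_i=-2i-\omega_i$ for $1\le i\le Q$. Define
$$\Phi(\omega)=\max\Big\{\sum_{i=0}^Q\nu_iW_i-\tfrac12\|\nu\|^2:\ \nu\ge0,\ \sum_{i=0}^Q\nu_i=1\Big\}.$$

The maximizer $\nu$ is the projection of $W$ onto the simplex. So $\Phi$ is convex with a $1$-Lipschitz gradient, and $\partial_i\Phi=-\nu_i$. Moreover $\nu_i=\max\{W_i-\vartheta,0\}$ for some scalar $\vartheta$. Thus $\nu_i>0$ implies $W_i>W_j-1$ for all $j$. In particular, for $i\ge2$,

$$\omega_i=0\ \text{ and }\ \nu_i>0\quad\Longrightarrow\quad\omega_{i-1}>1. \tag{3.16}$$

Let $x=(X^{(1)},\dots,X^{(Q)})$, $x_1=0$, and

$$f(x)=\mu\,\Phi(\omega)+\sum_{i=1}^QV(X^{(i)}),\qquad \omega_i=\frac{a^TX^{(i)}}{2m}. \tag{3.17}$$

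This function is convex, and its gradient is Lipschitz with an absolute constant $L\ge1$.

We have $\Phi\ge\max_iW_i-\frac12$. A minimizer of $f$ is obtained by setting every free coordinate to $8Qm$ and all other coordinates to zero. Hence
$$f^*=-\mu(4Q+\tfrac12),\qquad f(x_1)-f^*\le4Q\mu,$$
and we may take $R^2=64Q^3m^2$. Furthermore,

$$X^{(Q)}=0\quad\Longrightarrow\quad f(x)-f^*\ge2Q\mu=\frac{\mu R^2}{32\,Q^2m^2}. \tag{3.18}$$

Consider any run, and let $k_i\le\infty$ be the first $k$ for which $\nu_i>0$ at $x_k$. Since $\nabla V(0)=0$, block $i$ of $g_k$ and of $d_k$ vanishes for $k<k_i$. Block $i$ of $x_k$ vanishes for $k\le k_i$. If $k_{i+1}$ is finite, then (3.16) shows that $k_i<k_{i+1}$ and that $a^TX^{(i)}>2m$ at $x_{k_{i+1}}$.

Now take
$$m=\lceil N/P\rceil,\qquad Q=8P,\qquad \mu=\frac1{\Lambda^2}\sqrt{\frac{c_0\delta m}{65L}}.$$
Suppose first that $m\ge m_0(\delta)$, where $m_0(\delta)$ is large enough to ensure $\mu\ge2\Lambda$. We claim that $k_Q>N$.

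If not, the $Q-1$ intervals $[k_i,k_{i+1})$ are disjoint subsets of $[1,N]$. Among them:

- at most $2P$ contain a restart iteration or a negative $\beta_k$;
- at most $P$ contain more than $m$ iterations;
- by Lemma 2.3, at most $2P$ have $\sum\|g_{k+1}-g_k\|^2>32L\mu/\delta$.

Since $5P<8P-1$, some interval $[k_i,k_{i+1})$ has none of these properties. On it the current restart index is less than $k_i$, so block $i$ of $d_{t(p)}$ is zero.

After a shift of the index, $X^{(i)}$ therefore satisfies the hypotheses of Proposition 3.3 with
$$b_k=\frac{\alpha_k\beta_k}{\alpha_{k-1}},\qquad \varepsilon_k=\frac{\mu\,\nu_i(x_k)}{2m},\qquad \varepsilon=\frac{\mu}{2m}.$$
Block $i$ of $g_k$ is $\nabla V(X_k^{(i)})-\varepsilon_ka$. Hence
$$\frac{2c_0m}{\mu\Lambda^4}\le D\le\frac{64L\mu}{\delta}+4m\varepsilon^2\le\frac{65L\mu}{\delta},$$
which contradicts the choice of $\mu$.

So $k_Q>N$, and (3.18) applies to $x_{N+1}$. Since $Qm\le16N$ and $\Lambda\le C\log(2N/P)$, we obtain (3.15).

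If $\lceil N/P\rceil<m_0(\delta)$, use (3.17) with $m=\mu=1$ and $Q=N+1$ instead. The $k_i$ are strictly increasing, so again $k_Q>N$. Then (3.18) gives (3.15) after $c_\delta$ is decreased. □

## 4. A method with few restarts

The method below keeps an auxiliary point $x_k+u_k$ and searches the segment leading to it, as in [14]. That point moves by normalized gradient steps, as in the subgradient method. A steepest descent step is taken only when the gradient is large. During such a step, the restart direction remembers the auxiliary point.

**Algorithm 4.1** Put $r=R/\sqrt N$, $\Gamma_i=160LRN^{3/2}/(4^iP)$ and $u_1=0$. At iteration $k$, where $2^i\le k<2^{i+1}$, stop if $g_k=0$. Otherwise take one of the following steps.

(A) If $\|g_k\|>\Gamma_i$ and iteration $k-1$ was not of type A, set
$$d_k=-g_k,\qquad \alpha_k=1/L,\qquad u_{k+1}=u_k.$$
If $k>1$, make $d_{k-1}$ the restart direction.

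(B) Otherwise let $a_k$ be the positive root of $a^2\|g_k\|^2-2a\,g_k^Tu_k=r^2$, and set
$$d_k=-g_k+u_k/a_k,\qquad \alpha_k\in\arg\min_{0\le\alpha\le a_k}f(x_k+\alpha d_k),\qquad u_{k+1}=(a_k-\alpha_k)d_k.$$

**Theorem 4.2** *Suppose that Assumption 2.1 holds. Then Algorithm 4.1 has the form (1.2)–(1.3) with $\beta_k,\gamma_k\ge0$, and it satisfies Assumption 2.2. Unless it stops at a minimizer,*

$$f(x_{N+1})-f^*\le20480\,\frac{LR^2}{NP}. \tag{4.1}$$

**Proof** After a step of type B, $u_k$ is a nonnegative multiple of $d_{k-1}$. After a step of type A, it is a nonnegative multiple of the restart direction. This gives the form (1.3) with nonnegative coefficients.

In a step of type B, the equation for $a_k$ gives $g_k^Td_k\le-\|g_k\|^2/2$. So $\alpha_k>0$ and (2.2) holds. Either $\alpha_k=a_k$ or $g_{k+1}^Td_k=0$, and in both cases $g_{k+1}^Tu_{k+1}=0$.

A step of type A therefore has $g_k^Tu_k=0$. It satisfies (2.2) and decreases $f$ by at least $\|g_k\|^2/(2L)$.

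Put $F_k=f(x_k)-f^*$ and $z_k=x_k+u_k$. The sequence $F_k$ is nonincreasing. For type B we have $z_{k+1}=z_k-a_kg_k$, and convexity gives
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-2a_kF_k+r^2.$$
For type A we have $z_{k+1}=z_k-g_k/L$. The squared distance then increases by at most $-2F_k/L+\|g_k\|^2/L^2\le0$. Summing over $k\le N$, we obtain

$$\sum_{k\text{ of type B}}a_kF_k\le R^2. \tag{4.2}$$

We prove by induction that

$$F_{2^i}\le16R\sqrt N\,\Gamma_i/2^i\qquad\text{for }2^i\le N+1. \tag{4.3}$$

For $i=0$ this follows from $F_1\le LR^2/2$. Assume it up to $i$. The number $n_i$ of steps of type A in $[2^i,2^{i+1})$ then satisfies

$$n_i\le\frac{2LF_{2^i}}{\Gamma_i^2}\le\frac{2^iP}{5N}\le\frac{2^i}5. \tag{4.4}$$

Suppose that $2^{i+1}\le N+1$, and put $n_{-1}=0$. At least $2^i-2n_i-n_{i-1}\ge2^{i-1}$ steps in this range are not of type A and do not follow a step of type A. Each of them has $a_k=r/\|g_k\|\ge r/\Gamma_i$. By (4.2), $F_{2^{i+1}}\le2R\sqrt N\,\Gamma_i/2^i$, which is (4.3) for $i+1$.

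The largest $i$ in (4.3) has $2^i>N/2$, and this gives (4.1). By (4.4), the number of restart iterations, including $t(1)$, is at most $1+\lfloor2P/5\rfloor\le P$. □

Theorems 3.4 and 4.2 prove (1.4), and they have the following consequence.

**Corollary 4.3** *Let $1\le P_N\le N$. Runs of (1.2)–(1.3) satisfying Assumption 2.2 with $P=P_N$ can guarantee $f(x_{N+1})-f^*=O(LR^2/N^2)$, uniformly over all dimensions and all functions satisfying Assumption 2.1, if and only if $\liminf_{N\to\infty}P_N/N>0$.*

## 5. Some discussions

For nonnegative $\beta_k$ and the line searches considered here, the optimal rate on convex functions requires a bounded average cycle length. Quadratic termination from an arbitrary first direction favours cycles of length $n$ instead. No formula for $\gamma_k$ removes the worst-case cost of long cycles.

Storing more directions at each restart does not remove this cost either. The proof of Theorem 3.4 uses only that the third term vanishes in blocks discovered after the last restart. So the theorem remains true if $\gamma_kd_{t(p)}$ is replaced by any vector in the span of $g_1,\dots,g_{t(p)}$.

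Two questions remain open. The bounds in (1.4) agree in order only when $N/P$ is bounded, so the exact power of the cycle length is not determined. The lower bound also does not cover runs with few restarts and many negative $\beta_k$, because it relies on the monotonicity in (2.5).

Finally, Algorithm 4.1 needs $L$, $R$ and $N$, and its steps need not satisfy the Wolfe conditions. The constants have not been optimized, and $c_\delta$ is extremely small. The results describe worst-case orders and do not prescribe a practical cycle length.
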